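# A short proof for equity-efficiency bicriteria location with squared Euclidean distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

One facility is to be placed in a convex polygon with $m$ sides, given $n$ weighted residences. Inequity is the sum of absolute differences between squared distances to the facility. Efficiency is the sum of these squared distances, minimized for an attractive facility and maximized for an obnoxious one. Ohsawa, Ozaki and Plastria (2008) localized both Pareto-sets and constructed them, with the bicriteria plot, in polynomial time. We give an elementary, self-contained proof of their results. One formula for the range of efficiency along a level segment of inequity yields both localizations and the plot, and one merging procedure yields both Pareto-sets. In exact real arithmetic the plot takes $O(n^4\log n+m)$ time. The Pareto-sets take $O((n^4+m)\log^2 n)$ time, when sites with equal objective values are stored in shared lists. These bounds improve on the original ones.

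*Subject classification:* Facilities: continuous location, equity. Programming: bicriteria.

## 1 Introduction

Location theory offers many measures of how unequally a facility treats the people around it; see Erkut (1993) and Marsh and Schilling (1994). Ohsawa, Ozaki and Plastria (2008), cited below as OOP, set one of them against efficiency for a single facility in a convex polygon, using squared Euclidean distances. Their main theorem, stated as their Propositions 5–10, has three parts:

- Both Pareto-sets lie on an explicit planar graph.
- The image of that graph delimits the bicriteria plot, which can be drawn in $O(n^5+nm)$ time.
- The Pareto-sets can be found in $O(n^5+nm)$ time for an attractive facility, and in $O((n^4+m)(n+\log m))$ time for an obnoxious one.

This paper proves all three parts under the same assumptions. The proof is simpler in three respects.

First, the geometry reduces to finding the nearest and farthest points of an interval from zero. This replaces the subdifferential conditions of Plastria and Carrizosa (1996), which OOP use for the attractive facility, and also their topological argument for the plot.

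Second, the two facility types differ only by a sign and are solved by one algorithm. Scalarization, connectedness of a Pareto-set and steepest descent paths are not needed.

Third, the algorithms use only sorting, binary search and merging. OOP quote algorithms for line arrangements (Edelsbrunner et al. 1986), polygon intersection (O'Rourke et al. 1982) and envelopes (Boissonnat and Yvinec 1998). Here the one nontrivial estimate is a short count, proved in full.

Several ideas are borrowed. The bisector tessellation is that of OOP, who also use level segments to prove their Proposition 5. Our observation is that these segments, written in coordinates, give the other geometric results as well. Reading a Pareto-set from an envelope follows Ohsawa (2000) and OOP. The closest other work we know is Ohsawa et al. (2007), which treats quadratic ordered median objectives by Voronoi diagrams and arrangements of curves. Pairwise merging of envelopes is standard (Atallah 1985). Our count combines the classical linear bound for an envelope of parabolas with the segment-tree decomposition of intervals (de Berg et al. 2008). Sharper envelope bounds come from Davenport–Schinzel sequences; see Hershberger (1989), Sharir and Agarwal (1995) and Har-Peled (2025, Lemma 2.2). We do not need them.

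Section 2 describes the two objectives. Section 3 states and proves the theorem, and Section 4 closes with some remarks.

## 2 Single-Objective Problems

### 2.1 Equity model

The residences are distinct points $\mathbf p_1,\dots,\mathbf p_n$ of the plane, $n\ge 3$, with positive weights $\omega_i$ summing to 1. The feasible region $\Omega$ is a compact convex polygon with nonempty interior, given by its $m$ vertices in cyclic order. No general position is assumed. Exact arithmetic operations, comparisons and square roots have unit cost.

The equity objective, to be minimized, is

$$F(\mathbf x)=\sum_{i,j}\omega_i\omega_j\,\bigl|\,\|\mathbf x-\mathbf p_i\|^2-\|\mathbf x-\mathbf p_j\|^2\,\bigr| .$$

For $i\ne j$ the difference of squares is an affine function vanishing on the bisector of $\mathbf p_i$ and $\mathbf p_j$. Collecting terms with the same bisector gives

$$F(\mathbf x)=\sum_{\ell}|h_\ell(\mathbf x)|, \tag{1}$$

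where $\ell$ runs over the $O(n^2)$ distinct bisectors and $h_\ell$ is affine with zero set $\ell$. In particular $F$ is convex.

The bisectors cut $\Omega$ into closed convex polygons with nonempty interior, the *cells*. No $h_\ell$ changes sign on a cell $C$, so

$$F(\mathbf x)=\langle \mathbf a_C,\mathbf x\rangle+b_C\qquad(\mathbf x\in C). \tag{2}$$

Let $\Gamma$ be the union of the cell boundaries. This is the graph $\partial V\cup\partial\Omega$ of OOP.

**Algorithm 1**

*Step 1.* Form (1), and find the chord of $\Omega$ on each bisector that meets its interior.

*Step 2.* Intersect the chords in pairs. Sort the vertices along each chord and along $\partial\Omega$, sort the edges around each vertex, and trace the cells.

*Step 3.* Compute (2) on one cell from (1), and propagate it to the others. Crossing an edge on $\ell$ into the side $h_\ell>0$ adds $2h_\ell$, and crossing the other way subtracts it.

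**Proposition 1** *There are $O(n^4)$ cells, with $O(n^4+m)$ sides in total. Algorithm 1 finds them and their forms (2) in $O(n^4\log n+m)$ time.*

**Proof** Each of the $O(n^2)$ chords is cut into $O(n^2)$ edges, and $\partial\Omega$ into $m+O(n^2)$ edges. Each edge borders at most two cells, and each cell borders a chord unless it is $\Omega$ itself. This gives the counts.

Equal bisectors are detected by sorting. The upper and lower chains of $\partial\Omega$ are graphs of a concave and a convex function. Along each chain $h_\ell$ is therefore convex or concave in the abscissa, and binary search finds its extremum and then its zeros. Step 1 thus takes $O(m+n^2\log n+n^2\log m)$ time, and $n^2\log m\le n^4+\log^2m$. The sorting in Step 2 takes $O(n^4\log n)$ time, since the vertices of $\Omega$ are already ordered. Tracing is linear. Step 3 takes $O(n^2)$ time for the first cell and constant time per edge. ∎

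By (2), the minimizers of $F$ on $\Omega$ form a union of vertices, edges and cells, found by one pass over the vertices. This recovers Propositions 2–4 of OOP.

### 2.2 Efficiency models

The efficiency objective is $\sum_i\omega_i\|\mathbf x-\mathbf p_i\|^2$. We place the origin at the centroid $\sum_i\omega_i\mathbf p_i$, so that this sum equals $\|\mathbf x\|^2+\sum_i\omega_i\|\mathbf p_i\|^2$. Dropping the constant only translates the objective space, so we work with

$$G(\mathbf x)=\|\mathbf x\|^2 .$$

## 3 Biobjective Problems

### 3.1 Formulation

For an attractive facility we minimize $(F,G)$ on $\Omega$, and for an obnoxious one we minimize $(F,-G)$. A site is *Pareto-optimal* if no feasible site is at least as good in both objectives and better in one. The two Pareto-sets are $E_+^*$ and $E_-^*$ respectively. Their images under $(F,G)$ are the *tradeoff curves*, and $(F,G)(\Omega)$ is the *bicriteria plot*. Put

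$$L_C=C\cap\{\lambda\mathbf a_C:\lambda\in\mathbb R\},\qquad L_C^-=C\cap\{\lambda\mathbf a_C:\lambda\le0\},$$

and let $L$ and $L^-$ be the unions of these sets over all cells.

**Theorem** *Under the assumptions of Section 2.1:*

*(i) $E_-^*\subseteq\Gamma$ and $E_+^*\subseteq\Gamma\cup L^-$.*

*(ii) The bicriteria plot is a union of possibly degenerate domains, one per cell, delimited by the image of $\Gamma\cup L$. It can be constructed in $O(n^4\log n+m)$ time.*

*(iii) Both tradeoff curves and both Pareto-sets can be found in $O((n^4+m)\log^2n)$ time. The output is a list of points and segments containing a site for every point of the tradeoff curve. For $E_+^*$ this is the whole set. Any further sites of $E_-^*$ with the same objective values are returned in shared lists, which can be written out in time proportional to their length.*

Since $\log^2n=O(n)$, these bounds imply those of OOP. The distinction between $L$ and $L^-$ is discussed in Section 4. The three parts are proved as Propositions 3, 4 and 6.

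### 3.2 Localization results

For a cell $C$ and a level $t\in F(C)$, consider the *slice* $C(t)=\{\mathbf x\in C:F(\mathbf x)=t\}$.

**Proposition 2** *The values of $G$ on $C(t)$ form an interval $[g_C^{\min}(t),g_C^{\max}(t)]$. The maximum is attained only on $\partial C$, and the minimum only on $\partial C\cup L_C$.*

**Proof** The slice is compact and convex, so its image is a compact interval.

Suppose $\mathbf a_C\ne\mathbf 0$. Rotate the axes about the origin to coordinates $(u,v)$ in which $\mathbf a_C$ points along the positive $u$-axis. Then $F=\|\mathbf a_C\|u+b_C$ on $C$, and $G=u^2+v^2$. The slice is the segment

$$u=(t-b_C)/\|\mathbf a_C\|,\qquad \alpha(u)\le v\le\beta(u),$$

where the continuous piecewise linear functions $\alpha,\beta$ describe the lower and upper boundary of $C$. On $[\alpha,\beta]$, the value $|v|$ is largest only at an end, and smallest only at an end or at $v=0$. The line $v=0$ carries $L_C$, so the claim follows. Explicitly,

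$$g_C^{\max}(t)=u^2+\max\{-\alpha,\beta\}^2,\qquad g_C^{\min}(t)=u^2+\max\{\alpha,-\beta,0\}^2. \tag{3}$$

If $\mathbf a_C=\mathbf 0$, the only slice is $C$. Its farthest points from the origin are vertices. Its nearest point is a boundary point or the origin itself. ∎

**Proposition 3** *$E_-^*\subseteq\Gamma$ and $E_+^*\subseteq\Gamma\cup L^-$.*

**Proof** A site of $E_-^*$ maximizes $G$ on its slice, so it lies on $\Gamma$. A site $\mathbf x\in E_+^*\setminus\Gamma$ minimizes $G$ on its slice, so $\mathbf x=\lambda\mathbf a_C$ for the cell $C$ containing it in its interior. If $\mathbf x=\mathbf 0$, then $\mathbf x\in L_C^-$. Otherwise $\lambda<0$, because for $\lambda>0$ a small step towards the origin would lower both $F$ and $G$. ∎

### 3.3 Constructing the bicriteria plot

Since $\Omega$ is the union of all slices,

$$(F,G)(\Omega)=\bigcup_C\bigl\{(t,g):t\in F(C),\ g_C^{\min}(t)\le g\le g_C^{\max}(t)\bigr\}. \tag{4}$$

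**Algorithm 2**

*Step 1.* Run Algorithm 1.

*Step 2.* For each cell with $\mathbf a_C\ne\mathbf 0$, cut its range of $u$ at the vertices of $C$. Cut each part again at the zeros of $\alpha$, $\beta$ and $\alpha+\beta$, ignoring a function that vanishes on the whole part. Evaluate (3) on every part. For a cell with $\mathbf a_C=\mathbf 0$, find its nearest point and its farthest vertices.

*Step 3.* Output the domains in (4).

The levels of the cuts, including both ends of $F(C)$, are the *breakpoints* of $C$. If $\mathbf a_C=\mathbf 0$, the only breakpoint is $b_C$. Between consecutive breakpoints, $\alpha$, $\beta$ and $\alpha+\beta$ are linear and of constant sign. There each function in (3) is a quadratic polynomial in $t$, and the sites attaining it move along one or two fixed segments. We call these segments, and the optimal sites at each breakpoint, *witnesses*.

**Proposition 4** *The domain of $C$ in (4) is delimited by the image of $\partial C\cup L_C$. There are $O(n^4+m)$ breakpoints in all, and Algorithm 2 takes $O(n^4\log n+m)$ time.*

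**Proof** By Proposition 2, the upper and lower boundaries of the domain lie in that image. If $\mathbf a_C\neq\mathbf 0$, its vertical sides are images of the two extreme slices, which lie in $\partial C$. If $\mathbf a_C=\mathbf 0$, the domain is a vertical segment with both ends in that image.

Merging the two boundary chains of $C$ orders its vertices by $u$, and each resulting part receives at most three more cuts. So the work and the number of breakpoints are linear in the number of sides of $C$. Proposition 1 completes the proof. ∎

### 3.4 Determination of the Pareto-sets

Take $f_C=g_C^{\max}$ and $H=G$ for an obnoxious facility. Take $f_C=-g_C^{\min}$ and $H=-G$ for an attractive one. In both cases $H$ is to be maximized, and its best value at a level $t$ of the interval $F(\Omega)$ is

$$U(t)=\max\{f_C(t):t\in F(C)\}.$$

Call $t$ a *record* if $U(t)>U(t')$ for all smaller $t'\in F(\Omega)$. Directly from the definition,

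$$\mathbf x\text{ is Pareto-optimal}\iff H(\mathbf x)=U(F(\mathbf x))\text{ and }F(\mathbf x)\text{ is a record}. \tag{5}$$

It remains to compute $U$ with its witnesses. Consider any group of the functions $f_C$. A *tie* is a level, other than a breakpoint of a member, at which the group's maximum is attained by two different polynomials. The group's *table* lists its breakpoints and ties in order. Its *entries* are these levels and the open intervals between them. By continuity, the same members attain the maximum throughout an entry. The entry stores that maximum ($-\infty$ if no member is defined) and the witnesses of those members.

**Algorithm 3**

*Step 1.* Run Algorithm 2 to get the table of each $f_C$.

*Step 2.* Merge the tables in pairs, round after round, until only the table of $U$ remains.

*Step 3.* Scan this table for records. Output the graph of $U$ over them (of $-U$ in the attractive case) and the parts of the witnesses at these levels.

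The running time rests on the following count.

**Proposition 5** *A group of $k$ functions with $s$ breakpoints in total has $O(s\log 2k)$ ties.*

**Proof** First let $S$ be a finite nonempty set of polynomials of degree at most two, and let $\mu_S(t)$ be the number of them attaining their maximum at $t$. We claim that

$$\sum_{t\in\mathbb R}(\mu_S(t)-1)\le 2|S|. \tag{6}$$

This is clear for $|S|=1$. Otherwise let $P\in S$ have the smallest coefficient of $t^2$. The function $\min_{Q\in S\setminus\{P\}}(P-Q)$ is concave and does not vanish on an interval, so it has at most two zeros. Adding $P$ to $S\setminus\{P\}$ raises $\mu$ only at these zeros, and there by one. Induction gives (6).

Now return to the group. Its breakpoints bound fewer than $s$ consecutive open intervals, the *gaps*. Let $S_J$ be the set of polynomials that attain the group's maximum somewhere in the gap $J$. By (6), $J$ contains at most $2|S_J|$ ties, so it suffices to bound $\sum_J|S_J|$.

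Number the gaps from 0 and put $r=\lceil\log_2k\rceil$. For $0\le j\le r$, a *block* of order $j$ is a run of $2^j$ gaps whose first number is divisible by $2^j$. Each of the fewer than $s$ polynomial pieces covers a run of gaps. Partition that run into maximal blocks, and let $T_B$ be the set of polynomials whose pieces use the block $B$. A piece uses at most two blocks of each order below $r$. There are at most $s/k$ blocks of order $r$, each used by at most $k$ pieces. Hence

$$\sum_B|T_B|\le(2r+1)s,\qquad \sum_B|B|\le(r+1)s .$$

If $P\in S_J$, then $P\in T_B$ for some block $B$ containing $J$, and $P$ attains the maximum of $T_B$ somewhere in $J$. Fix $B$ with $T_B\neq\emptyset$ and traverse one of its gaps from left to right. One member of $T_B$ is maximal at the start, and at most $\mu_{T_B}(t)-1$ others first become maximal at any $t$. By (6), $B$ therefore accounts for at most $|B|+2|T_B|$ pairs $(P,J)$. Summing over $B$ gives $\sum_J|S_J|\le(5r+3)s$. ∎

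**Proposition 6** *Algorithm 3 finds either tradeoff curve and its Pareto-set, in the form stated in part (iii) of the Theorem, in $O((n^4+m)\log^2n)$ time.*

**Proof** Correctness is (5). Step 1 is covered by Proposition 4.

Two tables are merged in linear time, as follows. Interleave their levels. In each resulting interval with two different polynomials, insert the at most two levels where they agree. On every entry keep the larger value with its witnesses. In case of equality keep both witness lists, by a pair of pointers. Finally delete each old tie at which its group is now strictly beaten, unless the other table also lists it. The same pieces win at a deleted level and on both sides of it, so these three entries become one.

There are $O(n^4)$ cells and hence $O(\log n)$ rounds. In each round the groups partition the cells. By Propositions 4 and 5, their tables have total size $O((n^4+m)\log n)$. This gives the stated time for Step 2.

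In Step 3, first cut each interval at the extremum of its polynomial $P$, so that $P$ is monotone on it. The lowest level is a record. On reaching an interval $(c,d)$, suppose that $R=\max_{t\le c}U(t)$ is known. Each $f_C$ is continuous on a closed interval, so $P(c)\le U(c)\le R$ and $P(d)\le U(d)$. Hence the records in $(c,d\,]$ are exactly the levels with $U(t)>R$, and the next value of $R$ is $\max\{R,U(d)\}$. This takes constant time per entry.

One witness per entry supplies a site for every point of the tradeoff curve. For $E_+^*$ there are no other sites: if two had the same values, their midpoint would have no larger $F$ and smaller $G$. For $E_-^*$ the others are on the stored witness lists. The pointers of an entry form a binary tree of depth $O(\log n)$ whose leaves come from distinct cells. So one witness is reached in $O(\log n)$ time, and all of them in time proportional to their number. ∎

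This completes the proof of the Theorem.

## 4 Concluding remarks

Both halves of the lines carrying $L$ are needed. Take equal weights at $(-2,0)$, $(-1,0)$ and $(3,0)$, with $\Omega=[-1,1]^2$. Then $F=\frac{32}{9}(1-x_1)$ on the cell $x_1\le\frac12$, and $F\le\frac{20}{9}$ on the other cell. The site $(\frac14,0)$ is in $E_+^*$ and lies on $L^-\setminus\Gamma$. The site $(-\frac14,0)$ alone gives the lowest point of the plot at level $\frac{40}{9}$, and it lies on $L\setminus(\Gamma\cup L^-)$.

OOP use a single set of half-lines. Their text describes the direction of decrease of $F$, while their printed direction vector is a positive multiple of the gradient. Their Proposition 6 should therefore be read with $L^-$ and their Proposition 7 with $L$, as in the Theorem above.

We do not claim that our time bounds are optimal. It would be of interest to know whether the obnoxious Pareto-set can be found without visiting all cells.
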